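# On the value of optimizing the right singular vectors of a precoder with arbitrary input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much mutual information is lost in a real linear vector Gaussian channel when the right singular vectors of the precoder are drawn at random instead of being optimized. For every channel and every $m$-dimensional input of finite variance, the average loss is at most half a bit per dimension plus $\log(1+J)+2\log m+4$ nats, where $J$ is the rate of the random choice. Neither the half bit nor the coefficient of $\log(1+J)$ can be lowered. For a fixed power allocation and a bounded condition number, we then determine the worst-case loss of each channel up to $o(m)$. It is an explicit function of the elementary symmetric polynomials of the gains, and Gaussian inputs confined to a subspace attain it asymptotically.

## I. Introduction

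When the input of a vector Gaussian channel is not Gaussian, the three factors of the precoder $\mathbf P=U\Sigma V^{\mathsf T}$ play different roles. Payaró and Palomar [1] showed that $U$ can be aligned with the channel and that the choice of $\Sigma$, for fixed $V$, is a concave problem. They also observed that $V$ is irrelevant for white Gaussian inputs and, to first order, at low SNR, and they gave evidence that it is hard to optimize at high SNR. This leaves a quantitative question: *how much can the optimization of $V$ be worth?*

Later work has developed iterative and reduced-complexity searches for $V$ [2], [3]. Random rotations have also been proposed, with analyses for i.i.d. symbols in large systems [4], [5]. The mutual information in that setting is the subject of the replica formula; see [6]–[8]. For suitably chosen signaling, a fixed space-time precoder comes within a constant of capacity [9]. These results do not compare a random rotation with the best one for an arbitrary given input. A worst-case question about random rotations in quantization is studied in [10].

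The closest results we know are of Marstrand type. Davoodi and Jafar [11] bound the difference between the output entropies of a known and an uncertain two-input, one-output channel by $O(\log\log\mathrm{SNR})$. Falconer [12] compares covering numbers of arbitrary and typical projections up to logarithmic factors and unspecified dimensional constants. Orponen [13] gives an entropy version for regular planar measures. The logarithmic term in our bound has the same origin as theirs. Our main concern is the term proportional to the dimension, which these works do not determine.

This paper makes the following contributions:

1. For all inputs of finite variance and all channels, we bound the average loss of a random $V$ by half a bit per dimension plus logarithmic terms. The constant is smaller when the rank is below $m/2$.
2. We show that this constant is optimal for every rank up to $m/2$, even if the powers are re-optimized for each $V$. A planar example shows that the logarithm of the rate is also needed.
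3. For fixed gains $w_1\ge\dots\ge w_m>0$ with $w_1/w_m$ bounded, we prove that the worst-case loss over all inputs is $\Gamma(w)+o(m)$, where
$$\Gamma(w)=\max_{0\le k\le m}\ \frac12\log\frac{\binom mk\,w_1\cdots w_k}{e_k(w)}.\tag{1}$$
4. We deduce that, among effective channels with condition number at most a fixed $c$, the largest loss per dimension tends to $\frac12\log\frac{2c}{c+1}$.

*Formalism:* Logarithms are natural. We write $h$ for differential entropy, $H$ for discrete entropy, $h_b$ for the binary entropy function, and $e_k$ for the $k$-th elementary symmetric polynomial, with $e_0=1$. A random $V$ is Haar distributed on $O(m)$, independent of the input and the noise, and known to the receiver.

## II. Signal model

The channel output is $\mathbf H\mathbf Ps+z$. The input $s\in\mathbb R^m$, $m\ge2$, has finite variance, the noise is standard Gaussian, and $\operatorname{Tr}(\mathbf P\mathbf P^{\mathsf T})=\rho$. By [1, Prop. 1], the left singular vectors of an optimal precoder may be taken to be leading eigenvectors of $\mathbf H^{\mathsf T}\mathbf H$. The model then becomes
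$$y=AV^{\mathsf T}s+z,\qquad A=\operatorname{diag}(a_i),\qquad w_i=a_i^2=\lambda_i^2\sigma_i^2,\qquad \sum_i\sigma_i^2=\rho .$$
Here $\lambda_1,\dots,\lambda_m$ are the largest singular values of $\mathbf H$, padded with zeros. We call the $w_i$ *gains*. A permutation can be absorbed in $V$, so we take them in decreasing order.

We write $J(w,V)=I(s;y)$ for a given $V$, and $\bar J(w)=\mathsf E\,J(w,V)$ for its Haar average.

For random $V$, a *posterior sample* $s'$ is a conditionally independent copy of $s$ given $(y,V)$. With it we associate
$$d=s-s',\qquad x=V^{\mathsf T}d,\qquad z'=y-AV^{\mathsf T}s'=z+Ax .$$
Exchanging $(s,z)$ with $(s',z')$ preserves their joint law with $V$. In particular, $z'$ is standard Gaussian.

## III. Problem definition and normalization of the input

We compare the two programs
$$J^\star=\max_V\max_\sigma J(w,V),\qquad J^\circ=\mathsf E\max_\sigma J(w,V).$$
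The second requires only the concave power allocation of [1]. We also consider the loss at fixed powers.

**Definition 1.** The *worst-case loss* of a gain vector $w$ is
$$G(w)=\sup_s\big[\max_VJ(w,V)-\bar J(w)\big],$$
where the supremum is over all inputs of finite variance.

Rescaling the input shows that $G(tw)=G(w)$ for $t>0$. In [1] the input is *white*, meaning that it has zero mean and identity covariance. This restriction does not reduce the worst case when the power may vary.

**Lemma 1.** Let $s_0$ have finite variance, and let $\epsilon>0$. There are a white finite constellation $s$ and a number $t>0$ such that $J^\star-J^\circ$ for $s$ at power $t\rho$ is at least its value for $s_0$ at power $\rho$, minus $\epsilon$. The rate $J^\circ$ increases by at most $m\log2+\epsilon$. If $s_0$ has $L$ points, then $s$ has at most $2^mL$. The same statements hold for the loss at fixed gains, with $w$ replaced by $tw$.

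*Proof.* On sets of laws with bounded second moments, $h(X+z)$ is Lipschitz in the law of $X$ for the quadratic Wasserstein distance [14]. Mean-square approximation of $s_0$ therefore approximates $J(w,V)$ uniformly over $V$ and bounded $w$. So we may assume that $s_0$ is finitely supported and centered, with covariance $K$.

Let $b$ be independent and uniform on $\{\pm1\}^m$, let $Q$ be orthogonal, and for large $t$ put
$$s=(\mathbf I-K/t)^{1/2}Qb+s_0/\sqrt t .$$
This input is white. At gains $tw$,
$$I(s;y)=I(b;y)+I(s_0;AV^{\mathsf T}s_0+z).$$
The first term never exceeds $m\log2$. Let $(A,V_0)$ be optimal for $s_0$; the case $A=0$ is trivial. For almost every $Q$, the matrix $AV_0^{\mathsf T}Q$ is injective on $\{\pm1\}^m$. For such a $Q$, the first term at $(A,V_0)$ tends to $m\log2$ as $t\to\infty$. ∎

## IV. A bound for every input and every channel

We first express the loss through the error $d$ of a posterior sample.

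**Lemma 2.** For every input of finite variance,
$$J(w,\mathbf I)-\bar J(w)\le h(Ad+z)-h(z)-I(V;d,z).$$
Moreover, $I(V;d,z)\le\bar J(w)$.

*Proof.* The sample $s'$ depends on $(s,z,V)$ only through $(y,V)$, and $V$ is independent of $(s,z)$. Hence
$$\bar J(w)=I(s';s,z,V)=I(s';s,z)+I(V;s,s',z)\ge I(s';s,z)+I(V;d,z).$$
Let $y_0=As+z$, with the same noise $z$. Then
$$h(y_0)=I(y_0;s')+h(y_0\mid s')\le I(s';s,z)+h(Ad+z).$$
Since $J(w,\mathbf I)=h(y_0)-h(z)$, both claims follow. ∎

**Proposition 1.** Suppose that at most $r$ gains are nonzero, and put $\alpha=\min\{r/m,1/2\}$. For every input of finite variance,
$$\max_VJ(w,V)-\bar J(w)\le\frac m2h_b(\alpha)+\log\big(1+\bar J(w)\big)+2\log m+4 .$$

*Proof.* Rotating $s$ does not change $\bar J=\bar J(w)$, so it suffices to bound $J(w,\mathbf I)$. We may assume $w_1>0$.

*Symmetries.* For every bounded function $\varphi$ of $|d|$,
$$\mathsf E[\varphi\,x_iz_i]=-\frac{a_i}2\,\mathsf E[\varphi\,x_i^2],\qquad \mathsf E[\varphi\,d_iz_i]=0.\tag{2}$$
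The first identity follows from exchanging $s$ and $s'$, which maps $(x,z)$ to $(-x,z+Ax)$. For the second, change the signs of $z_i$ and of the $i$-th column of $V$. This preserves both the law of $(s,z,V)$ and the posterior.

*The scale of the error.* For $j\ge1$, let $t_j^2=(1+1/m)^{j-1}/w_1$. Put $T=0$ if $|d|\le t_1$, and $T=j$ if $t_j<|d|\le t_{j+1}$. A subscript $j$ on $\mathsf E$ or $h$ denotes conditioning on $T=j$.

Let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbb R^m$, and put $\xi=\chi x/|x|$. When $d=0$, let $\xi$ be an independent standard Gaussian vector. If $V$ were independent of $(d,z)$, then $\xi$ would be standard Gaussian given $(d,z)$. Data processing therefore gives
$$I(V;d,z)\ge\sum_j\mathsf P(T=j)K_j,\qquad K_j=\mathsf E_j\,D\big(P_{\xi|d,z}\,\|\,\mathcal N(0,\mathbf I)\big)\ge0.\tag{3}$$

*The estimate at one scale.* Fix $j\ge1$ of positive probability, and define
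$$v_i=m\,\mathsf E_j\frac{x_i^2}{|d|^2},\qquad p_i=m\,\mathsf E_j\frac{d_i^2}{|d|^2},\qquad \zeta_i=\mathsf E_jz_i^2,\qquad \beta_i=\frac{(m-1)w_it_j^2}{m^2\zeta_i}.$$
Then $\sum v_i=\sum p_i=m$ and $\mathsf E_j\xi_i^2=v_i$. By (2) and $(\mathsf E\chi)^2\ge m-1$,
$$|\mathsf E_j\,\xi_iz_i|=\frac{a_i}{2}\,\mathsf E\chi\ \mathsf E_j\frac{x_i^2}{|d|}\ge\frac{a_it_jv_i\sqrt{m-1}}{2m}.$$
Linear estimation of $\xi_i$ from $z_i$ thus leaves a mean square error of at most $v_i(1-\beta_iv_i/4)$. The Gaussian maximum entropy bound gives
$$K_j=\frac m2\log(2\pi e)-h_j(\xi\mid d,z)\ge-\frac12\sum_i\log\big[v_i(1-\beta_iv_i/4)\big].$$
The second identity in (2) gives
$$\mathsf E_j(a_id_i+z_i)^2\le\frac{m+1}{m-1}\,\zeta_i(1+\beta_ip_i).$$
Using $\log\zeta_i\le\zeta_i-1$ and $\frac m2\log\frac{m+1}{m-1}\le\log3$, we obtain
$$h_j(Ad+z)-h(z)-K_j\le\frac12\sum_i(\zeta_i-1)+\log3+\frac12\sum_i\log\phi_i,\tag{4}$$
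where $\phi_i=(1+\beta_ip_i)\,v_i\,(1-\beta_iv_i/4)$.

Since $t(1-t/4)\le1$ for every $t$, we have $\phi_i\le p_i+v_i$. Also $\phi_i=v_i$ for $i>r$. We claim that
$$\sum_i\log\phi_i\le m\,h_b(\alpha).$$
If $r\ge m/2$, this is the arithmetic-geometric mean inequality. Otherwise, use $\log\phi\le-\log\theta+\theta\phi-1$, with $\theta=\alpha$ for $i\le r$ and $\theta=1-\alpha$ for $i>r$. The linear terms sum to at most $\alpha\sum p_i+(1-\alpha)\sum v_i=m$, which proves the claim.

For $j=0$ we have $\sum_iw_i\mathsf E_0d_i^2\le1$. By (2) and $\log t\le t-1$, the left side of (4) is then at most $\frac12\sum_i(\mathsf E_0z_i^2-1)+\frac12$.

Now average over $j$. The terms involving $z_i^2-1$ vanish, and $h(Ad+z)\le H(T)+h(Ad+z\mid T)$. Lemma 2 and (3) give
$$J(w,\mathbf I)-\bar J\le\frac m2h_b(\alpha)+H(T)+\log3.\tag{5}$$

*The entropy of the scale.* Put $b=w_1|d|^2/m$ and $f=\frac12\log(1+b)-\frac12b\,\xi_1^2$. For fixed $b$, the mean of $e^f$ under a standard Gaussian $\xi_1$ is one. The variational formula for divergence, (3) and Lemma 2 imply $\mathsf Ef\le\bar J$. Furthermore,
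$$\mathsf E[b\,\xi_1^2]=\mathsf E[w_1x_1^2]=\mathsf E(z_1'-z_1)^2\le2,$$
because $z_1$ and $z_1'$ are conditionally i.i.d. Thus $\mathsf E\log(1+b)\le2\bar J+2$.

Since $T\le1+(m+1)\log^+(mb)$, it follows that
$$1+\mathsf ET\le2+(m+1)(\log m+2+2\bar J)\le3m^2(1+\bar J).$$
Every nonnegative integer variable satisfies $H(T)\le1+\log(1+\mathsf ET)$. Substituting in (5) and using $1+2\log3<4$ completes the proof. ∎

**Corollary 1.** For every input of finite variance, every power, and every channel of rank at most $r$,
$$J^\star-J^\circ\le\frac m2h_b(\alpha)+\log(1+J^\circ)+2\log m+4 .$$

*Proof.* Apply Proposition 1 to the optimal gains $w^\star$, and use $\bar J(w^\star)\le J^\circ$. ∎

**Remark 1.** A constellation of $L$ points has $J^\circ\le\log L$, so its bound is uniform in the SNR. On a rank-one channel the loss is $O(\log m)+\log(1+\log L)$.

## V. Situations where the bound is tight

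### 1) Inputs confined to a subspace

We use the following fact, a consequence of symmetry and the Cauchy–Binet formula: every $k\times k$ minor of a Haar matrix has mean square $\binom mk^{-1}$.

**Proposition 2.** Let $1\le r\le m/2$, and let $\mathbf H$ have exactly $r$ nonzero singular values, all equal. There are a white finite constellation and a power for which $J^\circ=O(m^2)$ and
$$J^\star-J^\circ\ge\frac m2h_b(r/m)-\frac12\log(m+1)-1 .$$
Hence Corollary 1 is tight up to $O(\log m)$ for every such rank.

*Proof.* Normalize the nonzero singular values to one, and take $\rho=r$. Let the first $r$ coordinates of the input be independent Gaussians of variance $\tau=8^m$, and let the others be zero. Then $J^\star\ge\frac r2\log\tau$.

Let $R$ be the leading $r\times r$ block of $V^{\mathsf T}$. For every power allocation,
$$e^{2J(w,V)}=\sum_{S\subseteq\{1,\dots,r\}}\tau^{|S|}\Big(\prod_{i\in S}\sigma_i^2\Big)\det(RR^{\mathsf T})_{S,S}\le\tau^r(\det R)^2+(2e)^r\tau^{r-1}.$$
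Indeed, the principal minors are at most one, each product is at most $e^r$, and the full product is at most one. Since $\tau\ge(2e)^r\binom mr$, Jensen's inequality gives
$$J^\circ\le\frac12\log\Big(2\tau^r\Big/\binom mr\Big).$$
Now use $\binom mr\ge e^{mh_b(r/m)}/(m+1)$ and Lemma 1. ∎

### 2) Kakeya constellations

The next example adapts a classical construction of small Kakeya sets, in the form given by Keich [15].

**Proposition 3.** Let $m=2$, and let $\mathbf H$ have rank one. For every $n\ge2$ there are a white constellation of at most $2^{n+2}$ points and a power such that $J^\star-J^\circ\ge\log n-O(1)$. Since $J^\circ\le(n+2)\log2$, the coefficient of $\log(1+J^\circ)$ in Corollary 1 is optimal.

*Proof.* Take $w=(1,0)$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair bits, let $\theta_j=\pi j/(n+1)$, and put
$$s=\sum_{j=1}^n\varepsilon_j2^{n-j}\,(1,-\cot\theta_j).$$
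The first coordinate is uniform on $2^n$ consecutive integers. Rounding the output shows that $J^\star\ge n\log2-O(1)$.

The projection of $s$ in direction $\theta\in[0,\pi)$ is
$$\sum_j\varepsilon_j2^{n-j}\frac{\sin(\theta_j-\theta)}{\sin\theta_j}.$$
Put $n_j=\min\{j,n+1-j\}$, so that $\sin\theta_j\ge2n_j/(n+1)$. Suppose $\theta\in[\theta_{k-1},\theta_k)$ with $1\le k\le n$. For $j=k+l-1$ with $l\ge1$, we have $|\sin(\theta_j-\theta)|\le\pi l/(n+1)$ and $n_j\ge n_k/l$. As $\sum_l l^22^{-l}=6$, the terms with $j\ge k$ have absolute sum at most $3\pi2^{n-k+1}/n_k$.

Revealing the first $k-1$ bits bounds the mutual information by
$$(k-1)\log2+\log\big(1+3\pi2^{n-k+1}/n_k\big)\le n\log2-\log n_k+\log(1+3\pi).$$
On the remaining interval $[\theta_n,\pi)$ it is at most $n\log2$. Averaging over $\theta$ gives $J^\circ\le n\log2-\log n+O(1)$, and Lemma 1 applies. ∎

## VI. Large-dimension regime

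We now show that $G(w)=\Gamma(w)+o(m)$ when $w_1/w_m\le\kappa$ for a fixed $\kappa$. By scaling, the gains lie in $[1,\kappa]$. By the approximation in Lemma 1, it suffices to prove the upper bound for finitely supported inputs.

The proof moves the gains in small steps toward a common value, at which $V$ no longer matters. The steps depend on the realization of the posterior. This idea is related to adaptive interpolation [16] and to the characteristics of the Hamilton–Jacobi approach [17]. The integration by parts on $O(m)$ used below is a Schwinger–Dyson identity, familiar from random matrix theory.

Constants $C$ and $O(\cdot)$ depend only on $\kappa$. A random variable is *negligible* if its mean absolute value is $o(m)$, uniformly over the input and the gains. The letter $N$ denotes such variables.

### A. The error of a posterior sample

**Lemma 3.** Let $x$ come from a posterior sample in the model with gains $u\in[1,\kappa]^m$. There are a random $p\in[1,\kappa]$ and a negligible $N$ such that, simultaneously for all $\nu\ge0$,
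$$\frac12\sum_i(p-u_i)x_i^2\le\sum_i\frac{p-u_i}{u_i+\nu}+N .$$

*Proof.* Here $A=\operatorname{diag}(\sqrt{u_i})$. Take a second posterior sample, with associated vectors $x''$ and $z''$. Given $(y,V)$, the vectors $z,z',z''$ are i.i.d. Let $\hat z$ and $\Psi$ be their conditional mean and covariance. Since $|x|\le|z|+|z'|$, both $|x|$ and $|x''|$ are $O(\sqrt m)$ in every fixed $L^k$ norm.

*Inner products.* For fixed $(s,V)$, the Jacobian of $\tilde z=z-\hat z$ with respect to $z$ is $\Psi$. Gaussian integration by parts and Cauchy–Schwarz give
$$2\,\mathsf E\operatorname{Tr}\Psi^2=2\,\mathsf E[z^{\mathsf T}\Psi\tilde z]=\mathsf E\big[(|z|^2-m)|\tilde z|^2\big]=O(m^{3/2}).$$
If $v$ is conditionally independent of $z$ given $(y,V)$ and $\mathsf E|v|^4=O(m^2)$, it follows that
$$\mathsf E(\tilde z^{\mathsf T}v)^2=\mathsf E[v^{\mathsf T}\Psi v]=O(m^{7/4}).$$
The same holds with $z'$ in place of $z$.

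Write $\approx$ for equality up to an error of $L^2$ norm $O(m^{7/8})$. Let $B=\operatorname{diag}(b_i)$ be deterministic, with $|b_i|\le1$. Then
$$x^{\mathsf T}BAz''\approx0,\qquad x^{\mathsf T}BAz'\approx\tfrac12x^{\mathsf T}BA^2x,\qquad |Ax|^2\approx2m-2|\hat z|^2.\tag{6}$$
All three relations use $Ax=z'-z$. The first follows from the preceding estimate with $v=Bz''$. The second uses $z'^{\mathsf T}Bz'\approx z^{\mathsf T}Bz$. The third uses
$$z^{\mathsf T}z'-|\hat z|^2=\tilde z^{\mathsf T}z'+\hat z^{\mathsf T}(z'-\hat z)\approx0 .$$

*Rotation invariance.* Define
$$q=\frac{|x|^2}{2m},\qquad\eta=\frac{|Ax|^2}{2m},\qquad Z_B=\sum_ib_i\Big[(1-\eta+u_iq)\frac{x_i^2}2-q\Big].$$
Hold $(s,z)$ fixed and rotate columns $i$ and $j$ of $V$. On functions of $x$, the generator of this rotation is $\partial_{ij}=x_j\partial_i-x_i\partial_j$. The posterior weight of $s'$ is proportional to $P_s(s')e^{-|z+Ax|^2/2}$. Invariance of the Haar measure thus gives, for every polynomial $f(x)$,
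$$\mathsf E\,\partial_{ij}f=\mathsf E\,f\cdot\big(a_iz_i'x_j-a_jz_j'x_i-a_iz_i''x_j''+a_jz_j''x_i''\big).$$
Take $f=Z_Bb_ix_ix_j$ and sum over $i\ne j$.

The terms in which the derivative falls on $Z_B$ sum to at most $2|x|^3|\nabla Z_B|$ in absolute value. This has mean $O(m^2)$. The left side is therefore
$$\mathsf E\,Z_B\big(|x|^2\operatorname{Tr}B-m\,x^{\mathsf T}Bx\big)+O(m^2).$$
The right side is
$$\mathsf E\,Z_B\big[(x^{\mathsf T}BAz')|x|^2-(x^{\mathsf T}Bx)(x^{\mathsf T}Az')-(x^{\mathsf T}BAz'')(x^{\mathsf T}x'')+(x^{\mathsf T}Bx'')(x^{\mathsf T}Az'')\big].$$
Since $Z_B$ is $O(m)$ in every fixed $L^k$ norm, (6) and Hölder's inequality reduce this to
$$m\,\mathsf E\,Z_B\big(q\,x^{\mathsf T}BA^2x-\eta\,x^{\mathsf T}Bx\big)+O(m^{23/8}).$$
Subtracting the two sides gives $2m\,\mathsf EZ_B^2=O(m^{23/8})$. Thus $Z_B$ is negligible, uniformly in $B$.

By the last relation in (6), $(\eta-1)^+$ has $L^2$ norm $O(m^{-1/8})$. Hence $Z_B$ remains negligible when $\eta$ is replaced by $\bar\eta=\min\{\eta,1\}$. Denote the modified variable by $\bar Z_B$.

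*Choice of $p$.* Since $q\ge\eta/\kappa$, we have $1-\bar\eta+tq\ge\max\{q,1/\kappa\}$ for $t\ge1$. Put
$$c_i=\frac1{1-\bar\eta+u_iq},\qquad p=\frac{\sum u_ic_i^2}{\sum c_i^2},\qquad g(t)=\frac{p-t}{1-\bar\eta+tq}.$$
Both $|g|$ and $|g'|$ are at most $C$ on $[1,\kappa]$. With $B_t=\operatorname{diag}(1\{u_i>t\})$,
$$\sum_i(p-u_i)\Big(\frac{x_i^2}2-qc_i\Big)=g(1)\bar Z_{\mathbf I}+\int_1^\kappa g'(t)\bar Z_{B_t}\,dt,$$
and this is negligible.

Finally, $(p-u_i)q=\sum_j c_j/\sum_j c_j^2-1/c_i$. By Cauchy–Schwarz,
$$\sum_i(p-u_i)qc_i=\frac{(\sum c_i)^2}{\sum c_i^2}-m\le\frac{\sum c_i^2(u_i+\nu)}{\sum c_i^2}\sum_i\frac1{u_i+\nu}-m=\sum_i\frac{p-u_i}{u_i+\nu}.$$
This proves the lemma. ∎

### B. Reduction to a channel with equal gains

Let $\mathbf 1$ be the all-ones vector, and define
$$\psi_\nu(u)=\frac12\sum_i\log(u_i+\nu),\qquad \Lambda(\gamma)=\sup_{\nu\ge0}\big[\psi_\nu(w)-\psi_\nu(\gamma\mathbf 1)\big].$$
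Let $f_\gamma(s)$ be the divergence of $\mathcal N(\sqrt\gamma\,s,\mathbf I)$ from the output law of the channel with gains $\gamma\mathbf 1$ and $V=\mathbf I$.

**Lemma 4.** Fix $\delta\in(0,1)$ and a finite $\delta$-net $\mathcal P\subset[1,\kappa]$. Uniformly over $w\in[1,\kappa]^m$ and finitely supported inputs,
$$\mathsf E\min_{\gamma\in\mathcal P}\big[f_\gamma(s)+\Lambda(\gamma)\big]\le\bar J(w)+C\sqrt\delta\,m+o(m).$$

*Proof.* Use the same $(s,z,V)$ for all gain vectors $u$, and define the information density
$$F(u)=-\log\sum_{s'}P_s(s')\,e^{-\mathcal H_u(V^{\mathsf T}(s-s'))},\qquad \mathcal H_u(x)=\sum_i\Big(\frac{u_ix_i^2}2+\sqrt{u_i}\,x_iz_i\Big).$$
Then $\mathsf EF(u)=\bar J(u)$.

*One step.* Let $u,u'\in[1,\kappa]^m$ be deterministic, with $\|u'-u\|_\infty\le C\delta$. Let $x$ come from a posterior sample at $u$. The exponential of
$$F(u')-F(u)-\mathcal H_{u'}(x)+\mathcal H_u(x)$$
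has conditional mean one given $(s,z,V)$. The positive part of this quantity therefore has mean at most one.

With $a_i=\sqrt{u_i}$ and $a_i'=\sqrt{u_i'}$, the identity $z_i'=z_i+a_ix_i$ gives
$$\mathcal H_{u'}(x)-\mathcal H_u(x)=\frac14\sum_i\big[u_i'-u_i+(a_i'-a_i)^2\big]x_i^2+\sum_i\frac{a_i'-a_i}{2a_i}\big(z_i'^2-z_i^2\big).$$
The last sum is negligible, and $|x|^2\le4m+N$. Therefore
$$F(u')\le F(u)+\frac14\sum_i(u_i'-u_i)x_i^2+C\delta^2m+N.\tag{7}$$

*The path.* A *move* replaces $u$ by $(1-\delta)u+\delta p\mathbf 1$, for some $p\in\mathcal P$. Let $n=\lceil\delta^{-3/2}\rceil$. The number of vectors reachable from $w$ in at most $n$ moves is bounded independently of $m$.

At each of these vectors, draw one posterior sample and apply Lemma 3. Apply (7) to every move. The sum of the absolute values of all the remainders is negligible, so we may now choose the moves depending on the realization.

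At $u$, choose the element of $\mathcal P$ nearest to the value given by Lemma 3. Rounding changes the right side of (7) by at most $C\delta^2m+N$. Taylor's formula gives, uniformly in $\nu\ge0$,
$$\psi_\nu(u')-\psi_\nu(u)=\frac\delta2\sum_i\frac{p-u_i}{u_i+\nu}+O(\delta^2m).$$
The chosen move thus satisfies, for all $\nu\ge0$,
$$F(u')-\psi_\nu(u')\le F(u)-\psi_\nu(u)+C\delta^2m+N .$$

After $n$ moves the gains differ from one another by at most $\kappa(1-\delta)^n\le C\delta$. They are therefore within $C\delta$ of some $\gamma\in\mathcal P$. One more use of (7), included in the finite list for every possible endpoint, passes to $\gamma\mathbf 1$ at a cost of $C\delta m+N$. Summing along the path yields
$$\min_{\gamma\in\mathcal P}\big[F(\gamma\mathbf 1)+\Lambda(\gamma)\big]\le F(w)+C\sqrt\delta\,m+N.\tag{8}$$

*Averaging the noise.* The variable $F(\gamma\mathbf 1)$ depends only on $s$ and on the independent standard Gaussian vector $Vz$. Its conditional mean given $s$ is $f_\gamma(s)$. Its gradient in $Vz$ is
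$$\sqrt\gamma\,\big(s-\mathsf E[s\mid\sqrt\gamma\,s+Vz]\big),$$
whose mean squared norm is at most $m$. The Gaussian Poincaré inequality gives $\mathsf E|F(\gamma\mathbf 1)-f_\gamma(s)|\le\sqrt m$. Taking expectations in (8) proves the lemma. ∎

### C. The worst-case loss

**Proposition 4.** For every $\kappa\ge1$ there is a sequence $\epsilon_m(\kappa)\to0$ such that, whenever $0<w_1\le\kappa w_m$,
$$\Gamma(w)\le G(w)\le\Gamma(w)+\epsilon_m(\kappa)\,m .$$
The lower bound is approached by Gaussian inputs supported on a subspace. It is also approached by white finite constellations at sufficiently high power.

*Proof.* For the lower bound, let the first $k$ coordinates of $s$ be independent Gaussians of variance $\tau$, and let the others be zero. Then
$$J(w,\mathbf I)=\frac12\sum_{i\le k}\log(1+\tau w_i).$$
Jensen's inequality and the Cauchy–Binet formula give
$$\bar J(w)\le\frac12\log\sum_{j=0}^k\tau^j\binom kj\frac{e_j(w)}{\binom mj}.$$
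Let $\tau\to\infty$ and maximize over $k$. Lemma 1 transfers the result to white constellations.

For the upper bound, first note that every input satisfies
$$J(w,V_0)\le J(\gamma\mathbf 1,\mathbf I)+\frac12\sum_i\log^+\frac{w_i}\gamma\tag{9}$$
for all $V_0$ and $\gamma>0$. To see this, raise every gain below $\gamma$ to $\gamma$, which cannot decrease the information. The channel is then equivalent to adding to $V_0^{\mathsf T}s$ a Gaussian noise of covariance at most $\gamma^{-1}\mathbf I$. Increasing this covariance to $\gamma^{-1}\mathbf I$ does not decrease the output entropy, and it increases the noise entropy by the last term of (9).

Let $\hat\gamma=\hat\gamma(s)$ attain the minimum in Lemma 4. Given $\hat\gamma=\gamma$, the information of the channel with gains $\gamma\mathbf 1$ is at most $\mathsf E[f_\gamma(s)\mid\hat\gamma=\gamma]$. This is because the true output law minimizes the average divergence. Applying (9) to each conditional input gives
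$$J(w,V_0)\le\log|\mathcal P|+\mathsf E\Big[f_{\hat\gamma}(s)+\frac12\sum_i\log^+\frac{w_i}{\hat\gamma}\Big].$$
By Lemma 4,
$$J(w,V_0)-\bar J(w)\le\max_{\gamma\in\mathcal P}\Big[\frac12\sum_i\log^+\frac{w_i}\gamma-\Lambda(\gamma)\Big]+C\sqrt\delta\,m+o(m).\tag{10}$$

Fix $\gamma$, and let $k$ be the number of gains above $\gamma$. If $k=0$, letting $\nu\to\infty$ gives $\Lambda(\gamma)\ge0$, so the bracket is at most zero. Otherwise take $\nu=\gamma(m-k)/k$. Then
$$\prod_i(w_i+\nu)\ge e_k(w)\,\nu^{m-k},\qquad \binom mk\frac{\gamma^k\nu^{m-k}}{(\gamma+\nu)^m}\ge\frac1{m+1}.$$
Consequently,
$$\Lambda(\gamma)\ge\frac12\log\frac{e_k(w)}{(m+1)\binom mk\gamma^k}.$$
The bracket in (10) is thus at most $\Gamma(w)+\frac12\log(m+1)$. Letting $m\to\infty$ and then $\delta\to0$ completes the proof. ∎

**Corollary 2.** For fixed $c\ge1$,
$$\lim_{m\to\infty}\ \sup_{0<a_1\le c\,a_m}\frac{G(w)}m=\frac12\log\frac{2c}{c+1}.$$

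*Proof.* Let $b,b'$ be independent uniform sign vectors with exactly $k$ positive entries, and let $\Delta$ be their Hamming distance. Replacing $j$ of the $k$ largest gains by other gains lowers their product by a factor of at most $c^{2j}$. Hence
$$\frac{e_k(w)}{\binom mk w_1\cdots w_k}\ge\mathsf E\,c^{-\Delta}=\mathsf E\prod_i\Big(\frac{c+1}{2c}+\frac{c-1}{2c}\,b_ib_i'\Big)\ge\Big(\frac{c+1}{2c}\Big)^m .$$
The last step holds because every term in the expansion has nonnegative mean.

The first inequality is an equality when $k$ gains equal $c^2$ and the others equal one. For $k=\lfloor m/2\rfloor$, the law of $b$ has density at most $m+1$ with respect to the uniform law on the cube. So the second inequality is then tight within a factor $m+1$. Apply Proposition 4. ∎

**Remark 2.** The limit increases from zero at $c=1$ to half a bit as $c\to\infty$. At $c=2$ it is about $0.21$ bit. The upper bounds apply to QAM and to all other finite constellations. The white inputs that show tightness have dependent components, and we do not claim tightness for independent QAM symbols.

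## VII. Conclusion

We have bounded what can be gained by optimizing the right singular vectors of a precoder. For every real channel and every input of finite variance, a Haar-random choice comes within half a bit per dimension of the optimum on average, up to terms logarithmic in the dimension and the rate. The half bit and the coefficient of the logarithm of the rate are both optimal. For fixed powers and bounded condition number, (1) gives the worst-case loss of each channel up to $o(m)$. Thus white Gaussian inputs are insensitive to the rotation, while Gaussian inputs on a subspace are asymptotically the most sensitive of all inputs.
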